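# Covering class-posterior distributions with minimal class-focused directed acyclic graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimal class-focused directed acyclic graphs (MC-DAGs) were proposed as the smallest space of Bayesian network classifiers that covers all class-posterior distributions. We study how far this space can be reduced for $n$ finite-valued, fully observed predictors and $r$ classes, when parameters are chosen freely and limits of posteriors count as covered. First, a set of incomplete MC-DAGs covers all posteriors, for all predictor domains, if and only if $r$ of its members have pairwise disjoint *cores*, which are sets of predictors read off the graphs. With $k=\lfloor n/r\rfloor$, it follows that $n-k$ children of the class and $\binom{n+1}{2}-\binom{k+1}{2}$ arcs always suffice, and that both numbers are necessary for large domains. Second, if every posterior of a network must be retained by one of its submodels, for all domains, then the MC-DAG space is the smallest exactly when $r>n$. We identify the smallest space for two classes. Third, for binary predictors and any fixed $r$, the worst-case number of arcs is $(3/8+o(1))n^2$.

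**Keywords:** Bayesian network classifier; equivalence class; colorful Helly theorem; lower bound.

## 1. Introduction

A Bayesian network classifier (Friedman et al., 1997) models the joint distribution of a class $C$ and predictors $\mathbf X$, but predicts with the posterior $P(C\mid\mathbf x)$ alone. A structure search can therefore skip directed acyclic graphs (DAGs) whose posteriors are available elsewhere. Acid et al. (2005) restricted the search to class-focused DAGs. Mihaljević et al. (2018) went further by turning the parents of $C$ into mutually adjacent children. They described the resulting space of *minimal class-focused* DAGs (MC-DAGs) as the smallest that covers all posteriors. They showed that it loses no posterior, but did not formalize or prove its minimality. For a class with $n$ parents, their conversion returns a complete DAG, with $n$ children of $C$ and $\binom{n+1}{2}$ arcs.

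Sugahara and Ueno (2021) and Sugahara et al. (2024) also worked with a parentless class. They minimized parameter counts among structures that represent the true joint distribution. When parameters are learned discriminatively (Greiner et al., 2005), the distribution of $\mathbf X$ need not be preserved. The posteriors and decision functions then available to a given structure were studied by Ling and Zhang (2002), Roos et al. (2005) and Varando et al. (2015). We ask what several structures cover *together*, with free parameters and with limits allowed. We know of no earlier tight bounds for this question.

First, we characterize the sets of MC-DAGs that cover all posteriors on $r$ classes, for all finite predictor domains (Proposition 7). If the predictors are split into $r$ groups, then for every posterior one whole group can be left without parents. The conversion of $n$ class parents can thus always save $\binom{\lfloor n/r\rfloor+1}{2}$ arcs. For large domains, we construct a posterior for which it can save no more, even approximately (Proposition 8).

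Second, we ask which equivalence classes can be discarded because, for all domains, their proper submodels cover all their posteriors. None can be discarded if and only if $r>n$. For two classes, the discardable ones are exactly those whose completed partially directed graph (CPDAG) has two adjacent neighbours of $C$ (Proposition 12). They include every tree-augmented naive Bayes structure with at least two predictors.

Third, we consider small domains and a fixed $r$. With $q$ values per predictor, the worst-case number of children of $C$ is $(1-1/\min(q,r))n+O(\sqrt n)$ (Proposition 14). With binary predictors, the worst-case number of arcs is $(3/8+o(1))n^2$, and the lower bound holds even if only the decisions must be preserved (Proposition 15).

Section 2 fixes the notation. Sections 3, 4 and 5 prove the three groups of results, and Section 6 lists what remains open.

## 2. Preliminaries

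The class $C$ takes values in $[r]=\{1,\dots,r\}$, with $r\ge2$. Each of the $n$ predictors $X$ has a finite domain $\Omega_X$ with at least two values, and $\Omega$ is the product of these domains. An assignment to a set of predictors $\mathbf S$ is written $\mathbf x_{\mathbf S}$. A *posterior* $p$ gives a distribution $p(\cdot\mid\mathbf x)$ on $[r]$ for each $\mathbf x\in\Omega$. The distance between two posteriors is $\max_{c,\mathbf x}|p(c\mid\mathbf x)-p'(c\mid\mathbf x)|$. *Positive* always means strictly positive. Every positive joint distribution satisfies

$$P(c\mid\mathbf x_{\mathbf S})=\sum_{\mathbf x\text{ extending }\mathbf x_{\mathbf S}}P(\mathbf x\mid\mathbf x_{\mathbf S})\,P(c\mid\mathbf x).\tag{1}$$

An MC-DAG is a DAG over $C$ and the predictors in which every arc points to a child of $C$ (Mihaljević et al., 2018). Thus $C$ and its non-children have no parents. A set of predictors $\mathbf S$ is *ancestral* in an MC-DAG $\mathcal G$ if it contains all predictor parents of its members. We write $\mathcal G[\mathbf S]$ for the subgraph induced by $\{C\}\cup\mathbf S$. If $\mathbf S$ is ancestral and a positive $P$ factorizes according to $\mathcal G$, then $P(c,\mathbf x_{\mathbf S})$ factorizes according to $\mathcal G[\mathbf S]$ and

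$$P(c\mid\mathbf x)\propto P(c\mid\mathbf x_{\mathbf S})\prod_{X\notin\mathbf S}P(x\mid\mathbf{pa}_{\mathcal G}(x)).\tag{2}$$

Let $M(\mathcal G)$ be the set of posteriors of the positive distributions that factorize according to $\mathcal G$.

**Definition 1** *A DAG $\mathcal G$ covers a posterior $p$ if $p$ lies in the closure of $M(\mathcal G)$. A set of DAGs covers $p$ if one of its members does.*

Equivalently, when the data have posterior $p$ and every $\mathbf x$ can occur, the expected conditional log-likelihood of $\mathcal G$ can be brought arbitrarily close to that of $p$. This differs from the classification equivalence of Acid et al. (2005), where both networks take their parameters from one joint distribution. The posteriors covered by a set of DAGs form a closed set, so it is always enough to cover a dense subset of the posteriors of interest.

We write $\mathcal H\le\mathcal G$, and call $\mathcal H$ a *submodel* of $\mathcal G$, if every d-separation in $\mathcal G$ holds in $\mathcal H$. We write $\mathcal H<\mathcal G$ if, in addition, the two are not equivalent. The CPDAG of $\mathcal G$ keeps the arcs shared by all DAGs equivalent to $\mathcal G$ and leaves the other edges undirected. The *neighbours* $\mathbf{Nbr}(C)$ are the nodes joined to $C$ by an undirected edge. A *clique* is any set of mutually adjacent nodes.

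## 3. Spaces that cover all posteriors

Whether a set of MC-DAGs covers all posteriors depends on just one set of predictors per member.

**Definition 2** *Let $\mathcal G$ be an MC-DAG. Start with the set $\mathbf S$ of all predictors. While some $Y\in\mathbf S$ has $\mathbf{Pa}_{\mathcal G}(Y)=\{C\}\cup\mathbf S\setminus\{Y\}$, remove $Y$ from $\mathbf S$. The remaining set is the core of $\mathcal G$.*

By acyclicity, at most one predictor can be removed at each step, and it has no children in $\mathbf S$. The core is therefore well defined and ancestral. It is empty exactly when $\mathcal G$ is complete.

For a set of predictors $\mathbf S$, the *split* MC-DAG $\mathcal G_{\mathbf S}$ is built from an order of the predictors that begins with $\mathbf S$. The members of $\mathbf S$ have no parents, and every other predictor has $C$ and all its predecessors as parents. Different orders give equivalent DAGs. If $|\mathbf S|=k$, then $\mathcal G_{\mathbf S}$ has $n-k$ children of $C$ and

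$$e(n,k)=\binom{n+1}{2}-\binom{k+1}{2}$$

arcs. Every MC-DAG with core $\mathbf S$ contains $\mathcal G_{\mathbf S}$, for a suitable order, and so covers whatever $\mathcal G_{\mathbf S}$ covers.

### 3.1 Covering with split MC-DAGs

For a posterior $p$, let $K(\mathbf x_{\mathbf S})$ be the convex hull of the vectors $p(\cdot\mid\mathbf x)$ over all $\mathbf x$ extending $\mathbf x_{\mathbf S}$. As in the splitting lemma of Aumann and Maschler (1995), any point in the convex hull of some posteriors can serve as their prior.

**Proposition 3** *If $p$ is positive and the sets $K(\mathbf x_{\mathbf S})$, over all $\mathbf x_{\mathbf S}$, have a common point, then $\mathcal G_{\mathbf S}$ covers $p$.*

**Proof** Let $\pi$ be a common point, which is necessarily positive. For each $\mathbf x_{\mathbf S}$, choose a distribution $\nu(\cdot\mid\mathbf x_{\mathbf S})$ on its extensions under which $p(\cdot\mid\mathbf x)$ has mean $\pi$. Let $\nu_\varepsilon$ be its mixture with the uniform distribution on these extensions, the latter having weight $\varepsilon>0$. Let $\pi_\varepsilon(\cdot\mid\mathbf x_{\mathbf S})$ be the mean under $\nu_\varepsilon$. With $u$ uniform, define the positive distribution

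$$P_\varepsilon(c,\mathbf x)=u(\mathbf x_{\mathbf S})\,\nu_\varepsilon(\mathbf x\mid\mathbf x_{\mathbf S})\,p(c\mid\mathbf x)\,\frac{\pi(c)}{\pi_\varepsilon(c\mid\mathbf x_{\mathbf S})}.$$

Its marginal on $\{C\}\cup\mathbf S$ is $\pi(c)u(\mathbf x_{\mathbf S})$, so these variables are mutually independent. By the chain rule, $P_\varepsilon$ factorizes according to $\mathcal G_{\mathbf S}$. As $\varepsilon\to0$ the fraction tends to one, and the posterior of $P_\varepsilon$ tends to $p$. ■

For example, take two classes and two binary predictors. Let $p(1\mid x_1,x_2)$ be $0.1$, $0.6$, $0.3$ and $0.9$ at $00$, $01$, $10$ and $11$. The intervals $[0.1,0.6]$ and $[0.3,0.9]$ both contain $1/2$. Setting $P(X_2=1\mid x_1)$ to $4/5$ for $x_1=0$ and to $1/3$ for $x_1=1$ makes $X_1$ independent of $C$. Hence $C\to X_2\leftarrow X_1$ represents $p$.

To find a common point in general, we use Lovász's colorful Helly theorem (see Bárány, 1982). It concerns $d+1$ finite families of convex sets in $\mathbb R^d$. If every choice of one set from each family has a common point, then all the sets of some family have a common point.

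**Proposition 4** *If $\mathbf S_1,\dots,\mathbf S_r$ are pairwise disjoint sets of predictors, then every posterior is covered by one of $\mathcal G_{\mathbf S_1},\dots,\mathcal G_{\mathbf S_r}$.*

**Proof** We may assume that $p$ is positive. Let the $j$-th family consist of the sets $K(\mathbf x_{\mathbf S_j})$. All these sets lie in the probability simplex, which has dimension $r-1$. By disjointness, any assignments $\mathbf x_{\mathbf S_1},\dots,\mathbf x_{\mathbf S_r}$ have a common extension $\mathbf x$, and $p(\cdot\mid\mathbf x)$ belongs to all $r$ corresponding sets. Thus some family has a common point, and Proposition 3 applies. ■

### 3.2 Veto posteriors

For the converse, we need one posterior that is incompatible with each of many independence statements. A *constraint* is a triple $D=(\mathbf S,Y,W)$, where the *support* $\mathbf S$ is a set of predictors, $Y\in\mathbf S$, and $W\in\{C\}\cup\mathbf S\setminus\{Y\}$. A distribution satisfies $D$ if $Y$ and $W$ are independent given the other variables of $\{C\}\cup\mathbf S$.

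**Definition 5** *Let $\mathcal D$ be a set of constraints. Let the value of each predictor $X$ consist of a label, from a nonempty finite set containing $\mathcal D$, and a permutation $\sigma_X$ of $[r]$. A constraint $D=(\mathbf S,Y,W)\in\mathcal D$ is active at $\mathbf x$ if all predictors in $\mathbf S$ have label $D$. It then vetoes the class*

$$h_D(\mathbf x)=\begin{cases}\sigma_Y(1)&\text{if }W=C,\\ \sigma_W(\sigma_Y(1))&\text{otherwise.}\end{cases}$$

*Let $N_{\mathcal D}(c,\mathbf x)$ count the active constraints that veto $c$. For $0<\lambda<1$, the veto posterior is $p_\lambda(c\mid\mathbf x)\propto\lambda^{N_{\mathcal D}(c,\mathbf x)}$.*

In words, the predictors in a support can jointly lower the probability of a class, and $Y$ and $W$ decide which one.

**Proposition 6** *Suppose that no $r$ distinct members of $\mathcal D$ have pairwise disjoint supports. Let $D=(\mathbf S,Y,W)\in\mathcal D$ and $\mathbf S'\supseteq\mathbf S$. If a positive $P$ satisfies $(\mathbf S',Y,W)$, then its posterior is at distance at least $(1-\lambda^{1/r})/r$ from $p_\lambda$.*

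**Proof** A predictor has only one label, so distinct active constraints have disjoint supports. Hence $\sum_cN_{\mathcal D}(c,\mathbf x)\le r-1$ for every $\mathbf x$. By the inequality of arithmetic and geometric means, $\sum_c\lambda^{N_{\mathcal D}(c,\mathbf x)}\ge r\lambda^{(r-1)/r}$. A vetoed class thus has $p_\lambda(c\mid\mathbf x)\le\lambda^{1/r}/r$.

We will find an $\mathbf x_{\mathbf S'}$, with all labels equal to $D$, at which the vetoed class $h$ is a mode of $P(\cdot\mid\mathbf x_{\mathbf S'})$. This suffices: by (1), some extension $\mathbf x$ has $P(h\mid\mathbf x)\ge1/r$, and $h$ is still vetoed at $\mathbf x$.

Give label $D$ to all of $\mathbf S'$, and fix the permutations of its members other than $Y$ and $W$. If $W=C$, then $P(\cdot\mid\mathbf x_{\mathbf S'})$ does not depend on $Y$, and we let $\sigma_Y(1)$ be a mode.

Otherwise, for each $t\in[r]$, fix a choice of $\sigma_Y$ with $\sigma_Y(1)=t$. With this choice and $\sigma_W=\sigma$, the independence gives $P(c,\mathbf x_{\mathbf S'})=a(\sigma,c)\,b(t,c)$ for positive functions $a$ and $b$. The vetoed class is $\sigma(t)$. Choose $\sigma$ to maximize $\prod_tb(t,\sigma(t))$. Suppose that $\sigma(t)$ is a mode for no $t$. Then there is a map $\phi:[r]\to[r]$ with

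$$a(\sigma,\sigma(\phi(t)))\,b(t,\sigma(\phi(t)))>a(\sigma,\sigma(t))\,b(t,\sigma(t))\qquad\text{for all }t.$$

Multiply these inequalities over a cycle of $\phi$. The factors $a$ cancel. The permutation that equals $\sigma\circ\phi$ on the cycle and $\sigma$ elsewhere therefore has a larger product than $\sigma$, a contradiction. ■

### 3.3 Characterization and exact bounds

**Proposition 7** *Let $\mathcal F$ be a set of MC-DAGs, none of them complete. Then $\mathcal F$ covers all posteriors, for every choice of domains, if and only if $r$ of its members have pairwise disjoint cores. If it has no such members, then for every $\delta<1/r$ there are domains and a positive posterior at distance more than $\delta$ from $M(\mathcal G)$ for all $\mathcal G\in\mathcal F$.*

**Proof** Sufficiency follows from Proposition 4. For necessity, take $\mathcal G\in\mathcal F$ with core $\mathbf S\neq\emptyset$, and let $Y$ be the last member of $\mathbf S$ in a topological order. The set $\{C\}\cup\mathbf S\setminus\{Y\}$ contains all parents of $Y$ and none of its descendants. Since $Y$ was not removed in Definition 2, this set also contains a non-parent $W$. Every distribution that factorizes according to $\mathcal G$ then satisfies $(\mathbf S,Y,W)$. Let $\mathcal D$ contain one such constraint for each $\mathcal G\in\mathcal F$, and apply Proposition 6 with a small enough $\lambda$. ■

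**Proposition 8** *Let $k=\lfloor n/r\rfloor$.*

1. *For any domains, every posterior is covered by an MC-DAG $\mathcal G$ with $n-k$ children of $C$ and $e(n,k)$ arcs. Outside a set of Lebesgue measure zero, it belongs to $M(\mathcal G)$ itself.*
2. *For every $\delta<1/r$, there are domains and a positive posterior $p$ such that every MC-DAG with a posterior within distance $\delta$ of $p$ has at least $n-k$ children of $C$ and at least $e(n,k)$ arcs.*

**Proof** For (1), apply Proposition 4 to $r$ disjoint sets of size $k$. Each $M(\mathcal G)$ is semialgebraic, being the image of a semialgebraic set under a rational map. The points added by taking its closure form a set of smaller dimension (Bochnak et al., 1998, Proposition 2.8.13), and so have measure zero.

For (2), let $\mathcal F$ consist of the MC-DAGs whose cores have more than $k$ members. No $r$ of these cores are pairwise disjoint, because $r(k+1)>n$. Take $p$ from Proposition 7. An MC-DAG that comes within $\delta$ of $p$ lies outside $\mathcal F$, and therefore contains some $\mathcal G_{\mathbf S}$ with $|\mathbf S|\le k$. ■

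A class with $n$ parents represents every posterior with $n$ arcs. Proposition 8 thus gives the exact worst-case cost, in arcs, of forbidding class parents. The domains in (2) have at most $n^22^nr!$ values.

The exceptional set in (1) cannot be dropped. For two classes, let $p(1\mid\mathbf x)$ be $3/4$ at one instance and $1/2$ at all others. By Equation (1), every predictor depends on $C$ in every positive distribution with exactly this posterior. All $n$ predictors must then be children of $C$.

## 4. The smallest sufficient space

A few dense graphs cover all posteriors, but a search space should also keep the posteriors of sparse networks without making them more costly to represent.

**Definition 9** *Fix $n$ and $r$. A set of equivalence classes of MC-DAGs is sufficient if, for every choice of domains, each posterior covered by an MC-DAG $\mathcal G$ is covered by some $\mathcal H\le\mathcal G$ whose class is in the set. An MC-DAG $\mathcal G$ is redundant if, for every choice of domains, each posterior that it covers is covered by some MC-DAG $\mathcal H<\mathcal G$.*

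The submodel $\mathcal H$ may depend on the posterior. A sufficient set must contain every non-redundant class. Conversely, repeatedly passing from a redundant MC-DAG to a proper submodel that covers the given posterior ends at a non-redundant one. The non-redundant classes therefore form the unique smallest sufficient set.

### 4.1 Blocks of a CPDAG

We use the following facts (Andersson et al., 1997). The undirected edges of a CPDAG split it into connected chordal graphs, its *chain components*. These can be ordered so that every arc leads to a later component, and all nodes of a component have the same parents. The members of the equivalence class are obtained by orienting each component without cycles or v-structures. Such an orientation has a single source in each component.

In an MC-DAG, $C$ is the source of its component. The other nodes of that component have parents, and so are children of $C$. The component is therefore $\{C\}\cup\mathbf{Nbr}(C)$, and it has no parents.

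We call *blocks* the connected components of the graph induced by $\mathbf{Nbr}(C)$, together with the chain components that do not contain $C$. Let $\mathbf\Pi_{\mathbf B}$ be the set of predictor parents of a block $\mathbf B$ in the CPDAG. Every block is of one of three kinds:

- (a) a component of $\mathbf{Nbr}(C)$, with $\mathbf\Pi_{\mathbf B}=\emptyset$;
- (b) a single predictor with no parents in the MC-DAG;
- (c) a chain component with parents $\{C\}\cup\mathbf\Pi_{\mathbf B}$, where $\mathbf\Pi_{\mathbf B}\ne\emptyset$.

Indeed, a block that is not of the first two kinds contains a child of $C$, so $C$ is among its parents. If $C$ were its only parent, the arc from $C$ to its source could be reversed without creating a cycle or changing a v-structure. That arc would then be undirected in the CPDAG.

### 4.2 Redundant MC-DAGs

**Proposition 10** *Suppose that $\mathbf{Nbr}(C)$ contains a clique $\mathbf Q$ of size $m\ge r$ in the CPDAG of an MC-DAG $\mathcal G$. Then $\mathcal G$ is redundant, and $\mathcal H$ in Definition 9 can be chosen with $\binom{\lfloor m/r\rfloor+1}{2}$ fewer arcs.*

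**Proof** Maximum cardinality search orients a chordal graph without v-structures (Tarjan and Yannakakis, 1984), and it can begin with any clique in any order. Apply it to the component of $C$, beginning with $C$ and then $\mathbf Q$. We may thus assume that $\mathbf Q$ is ancestral and $\mathcal G[\mathbf Q]$ is complete. Reordering $\mathbf Q$ preserves the equivalence class.

Choose disjoint $\mathbf S_1,\dots,\mathbf S_r\subseteq\mathbf Q$ of size $\lfloor m/r\rfloor$. Obtain $\mathcal H_j$ by replacing $\mathcal G[\mathbf Q]$ with the split MC-DAG on $\mathbf Q$ whose core is $\mathbf S_j$. Then $\mathcal H_j$ is an MC-DAG, and it results from deleting the stated number of arcs from a DAG equivalent to $\mathcal G$. Hence $\mathcal H_j<\mathcal G$.

Let a positive $P$ factorize according to $\mathcal G$. By Proposition 4, for some $j$ there are positive distributions factorizing according to $\mathcal H_j[\mathbf Q]$ whose posteriors tend to $P(c\mid\mathbf x_{\mathbf Q})$. Multiply them by the local distributions of $P$ for the predictors outside $\mathbf Q$. The products factorize according to $\mathcal H_j$ and, by (2), their posteriors tend to $P(c\mid\mathbf x)$. Thus the $\mathcal H_j$ together cover $M(\mathcal G)$, and hence its closure. ■

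### 4.3 Non-redundant MC-DAGs

We now combine one veto posterior per block, making each weak enough not to disturb the earlier ones.

**Proposition 11** *If every connected component of $\mathbf{Nbr}(C)$ in the CPDAG of an MC-DAG $\mathcal G$ has fewer than $r$ nodes, then $\mathcal G$ is not redundant.*

**Proof** For a block $\mathbf B$ of kind (a) or (c), let $\mathcal D_{\mathbf B}$ consist of all constraints $(\mathbf Q\cup\mathbf\Pi_{\mathbf B},Y,W)$ in which $\mathbf Q\subseteq\mathbf B$ is a clique and $Y\in\mathbf Q$. For kind (b), let $\mathcal D_{\mathbf B}=\emptyset$. Each $\mathcal D_{\mathbf B}$ meets the assumption of Proposition 6. For kind (a), the supports are nonempty subsets of a set with fewer than $r$ members. For kind (c), they all contain the nonempty set $\mathbf\Pi_{\mathbf B}$.

*Step 1: every MC-DAG $\mathcal H<\mathcal G$ imposes one of these constraints.* By Chickering (2002, Theorem 4), $\mathcal H$ can be transformed into $\mathcal G$ by arc additions and equivalence-preserving reversals. At least one addition occurs. Let $U\to V$ be the last one and $\mathcal G'$ the DAG just after it, which is equivalent to $\mathcal G$. Put $\mathbf F=\{V\}\cup\mathbf{Pa}_{\mathcal G'}(V)$. The set $\mathbf F\setminus\{U,V\}$ d-separates $U$ from $V$ just before the addition, and therefore also in $\mathcal H$.

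If $V$ is outside the component of $C$, it lies in a block $\mathbf B$ of kind (c). Then $\mathbf F=\{C\}\cup\mathbf\Pi_{\mathbf B}\cup\mathbf Q$ for a clique $\mathbf Q\subseteq\mathbf B$ containing $V$, and the d-separation is a constraint in $\mathcal D_{\mathbf B}$.

Otherwise, $\mathbf F$ is a clique in the component of $C$, and $\mathbf F\setminus\{C\}$ lies in one block $\mathbf B$ of kind (a). If $C\in\mathbf F$, the d-separation is again a constraint in $\mathcal D_{\mathbf B}$. If $C\notin\mathbf F$, we obtain one by adding $C$ to the conditioning set. This opens no path, because $C$ has no parents in $\mathcal H$.

*Step 2: extending the constraints.* Order the blocks $\mathbf B_1,\dots,\mathbf B_m$ so that arcs between blocks lead forward. Each $\mathbf T_j=\mathbf B_1\cup\dots\cup\mathbf B_j$ is ancestral in $\mathcal G$. Write $\mathbf\Pi_j$ for $\mathbf\Pi_{\mathbf B_j}$. In a distribution that factorizes according to $\mathcal G$, the block $\mathbf B_j$ is independent of $\mathbf T_{j-1}\setminus\mathbf\Pi_j$ given $C$ and $\mathbf\Pi_j$. If such a distribution satisfies $(\mathbf Q\cup\mathbf\Pi_j,Y,W)\in\mathcal D_{\mathbf B_j}$, it thus also satisfies the *extended constraint* $(\mathbf Q\cup\mathbf T_{j-1},Y,W)$. By Step 1, every distribution that factorizes according to an MC-DAG $\mathcal H<\mathcal G$ satisfies some extended constraint.

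*Step 3: the posterior.* Use the domains of Definition 5, with a label set containing every $\mathcal D_{\mathbf B}$. We construct positive distributions $P_j$ that factorize according to $\mathcal G[\mathbf T_j]$, and numbers $\delta_j>0$, with the following property. If a positive distribution on $\{C\}\cup\mathbf T_j$ satisfies an extended constraint of one of the first $j$ blocks, then its posterior is at distance at least $\delta_j$ from the posterior $p_j$ of $P_j$. By Step 2, $p_m$ then shows that $\mathcal G$ is not redundant.

Let $P_0$ be uniform on $C$ and $\delta_0=1$. Given $P_{j-1}$, write $N$ for $N_{\mathcal D_{\mathbf B_j}}$ and set

$$P_j(c,\mathbf x_{\mathbf T_j})=P_{j-1}(c,\mathbf x_{\mathbf T_{j-1}})\,\frac{\lambda^{N(c,\mathbf x_{\mathbf T_j})}}{Z(c,\mathbf x_{\mathbf\Pi_j})},$$

where $Z$ is the sum of $\lambda^N$ over $\mathbf x_{\mathbf B_j}$. For kind (b), the fraction is constant. Otherwise, for fixed $c$ and $\mathbf x_{\mathbf\Pi_j}$, it is a product of functions on cliques of the chordal graph on $\mathbf B_j$. It therefore factorizes according to any acyclic orientation of that graph without v-structures (Lauritzen, 1996). Hence $P_j$ factorizes according to $\mathcal G[\mathbf T_j]$.

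As $\lambda\to1$, $p_j(c\mid\mathbf x_{\mathbf T_j})$ tends to $p_{j-1}(c\mid\mathbf x_{\mathbf T_{j-1}})$. Fix $\lambda<1$ so that they differ by at most $\delta_{j-1}/3$. If a positive distribution has its posterior within $\delta_{j-1}/3$ of $p_j$, then by (1) its posterior given $\mathbf T_{j-1}$ is within $2\delta_{j-1}/3$ of $p_{j-1}$. It thus satisfies no extended constraint of an earlier block.

Suppose that no $\delta_j$ exists. Then there are positive distributions $R_1,R_2,\dots$ whose posteriors tend to $p_j$ and which all satisfy the same extended constraint $(\mathbf Q\cup\mathbf T_{j-1},Y,W)$ of $\mathbf B_j$. Define the joint distributions

$$R_i'(c,\mathbf x_{\mathbf T_j})\propto R_i(c,\mathbf x_{\mathbf T_j})\,\frac{Z(c,\mathbf x_{\mathbf\Pi_j})}{p_{j-1}(c\mid\mathbf x_{\mathbf T_{j-1}})}.$$

The new factor involves only $C$ and $\mathbf T_{j-1}$. It does not change the distribution of $Y$ given the other variables of $\{C\}\cup\mathbf Q\cup\mathbf T_{j-1}$, so each $R_i'$ satisfies the constraint too. But the posteriors of the $R_i'$ tend to the veto posterior of $\mathcal D_{\mathbf B_j}$ on the predictors $\mathbf T_j$. This contradicts Proposition 6. ■

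**Proposition 12** *In the sense of Definition 9:*

1. *The set of all equivalence classes of MC-DAGs is the smallest sufficient set if and only if $r>n$.*
2. *For $r=2$, the smallest sufficient set consists of the classes in whose CPDAG no two neighbours of $C$ are adjacent.*

**Proof** If $r>n$, Proposition 11 applies to every MC-DAG. If $r\le n$, Proposition 10 applies to the complete one. For $r=2$, the assumptions of the two propositions are complementary. ■

The condition in (2) can be checked directly on the CPDAG. A tree-augmented naive Bayes structure has no v-structures, so all its predictors are neighbours of $C$. With two classes and $n\ge2$, it is always redundant.

## 5. Predictors with few values

The lower bounds above use large domains. We now show that small domains can allow further savings, and that binary predictors still require quadratically many arcs.

### 5.1 Children of the class

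We use the selection theorem of Pach (1998). For each $d$ there is a $c_d>0$ with the following property. Given $d+1$ disjoint finite sets of equal size in general position in $\mathbb R^d$, there are a point $\pi$ and a subset of each set, containing at least a fraction $c_d$ of it, such that $\pi$ lies in every simplex with one vertex from each subset.

**Proposition 13** *For each $r$ there is a constant $\kappa_r\ge\sqrt r$ such that, for any domains, every posterior is covered by some $\mathcal G_{\mathbf S}$ with $|\mathbf S|\ge\mu-\kappa_r\sqrt\mu$, where $\mu=\sum_X1/|\Omega_X|$.*

**Proof** If $|\Omega|<r$, then $\mu<r$ and $\mathbf S=\emptyset$ suffices. Otherwise, we may assume that $p$ is positive and that the vectors $p(\cdot\mid\mathbf x)$ are distinct and in general position. Apply Pach's theorem, with $d=r-1$, to $r$ disjoint sets of $\lfloor|\Omega|/r\rfloor$ of these vectors. This gives a point $\pi$ and sets $A_1,\dots,A_r\subseteq\Omega$ of size at least $\gamma|\Omega|$, where $\gamma=c_{r-1}/(2r)$.

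Say that $A\subseteq\Omega$ *shatters* $\mathbf S$ if every $\mathbf x_{\mathbf S}$ has an extension in $A$. If every $A_j$ shatters $\mathbf S$, then $\pi$ lies in every $K(\mathbf x_{\mathbf S})$, and Proposition 3 applies.

Form $\mathbf S$ at random by including each $X$ independently with probability $1/|\Omega_X|$. We claim that

$$\Pr(A\text{ shatters }\mathbf S)\ge|A|/|\Omega|\qquad\text{for all }A\subseteq\Omega.$$

This is a form of the Sauer–Shelah lemma, in the spirit of Karpovsky and Milman (1978) and Pajor (1985). We prove it by induction on $n$, the case $n=0$ being immediate. Split $A$ into $q$ slices according to the $q$ values of the last predictor $X$, and condition on $\mathbf S\setminus\{X\}$. Suppose that exactly $i$ slices shatter this set. Then $A$ shatters $\mathbf S$ with conditional probability one if $i=q$, and at least $1-1/q$ if $0<i<q$. In all cases the probability is at least $i/q$. Taking expectations and applying the induction hypothesis to the slices proves the claim.

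Shattering is preserved when $\mathbf S$ shrinks, and decreasing events are positively correlated under a product measure (Harris, 1960). Thus all the $A_j$ shatter $\mathbf S$ with probability at least $\gamma^r$. The size of $\mathbf S$ has mean $\mu$ and variance at most $\mu$. By Chebyshev's inequality, it is below $\mu-\kappa_r\sqrt\mu$ with probability at most $\kappa_r^{-2}$. Taking $\kappa_r=2\gamma^{-r/2}$ gives a set with both properties. ■

**Proposition 14** *Let every predictor have $q$ values, and let $s=\min(q,r)$. Every posterior is covered by an MC-DAG in which $C$ has at most $(1-1/s)n+\kappa_r\sqrt n$ children. Some posterior requires at least $(1-1/s)n$ children.*

**Proof** The upper bound follows from Proposition 8 if $s=r$, and from Proposition 13 if $s=q$.

For the lower bound, map each domain onto $[s]$. Let $p(\cdot\mid\mathbf x)$ be uniform on those $c\in[s]$ to which at most $n/s$ coordinates of $\mathbf x$ are mapped. At least one such class exists. Let a positive $P$ factorize according to an MC-DAG whose set $\mathbf S$ of non-children of $C$ has more than $n/s$ predictors. Then $C$ is independent of $\mathbf S$. Choose $c$ with $P(c)\ge1/r$. Choose $\mathbf x_{\mathbf S}$ with all coordinates mapped to $c$, or arbitrarily if $c>s$. Every extension $\mathbf x$ has $p(c\mid\mathbf x)=0$, while by (1) some extension has $P(c\mid\mathbf x)\ge1/r$. Hence the MC-DAG does not cover $p$. ■

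### 5.2 Arcs

A binary predictor cannot carry a label, so we spread the label over slightly more than half of the predictors. It must remain readable whatever values the others take. This is the problem of coding for localized errors, and our random construction follows the idea of Bassalygo et al. (1989). Once the label is read, we use the familiar obstruction of an exclusive or (see Ling and Zhang, 2002). In this subsection, two of the classes are named $0$ and $1$.

**Proposition 15** *For $n\ge2$ binary predictors, there is a function $d:\Omega\to\{0,1\}$ with the following property. Suppose that a positive $P$ factorizes according to an MC-DAG and that $P(d(\mathbf x)\mid\mathbf x)>P(1-d(\mathbf x)\mid\mathbf x)$ for all $\mathbf x$. Then, in every topological order of the predictors, each predictor in a position $m\ge n/2+\sqrt{2n\ln n}+2$ has $C$ and all its predecessors as parents.*

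*Consequently, for binary predictors and fixed $r$, the worst-case number of arcs needed to cover a posterior with an MC-DAG is $(3/8+o(1))n^2$.*

**Proof** Put $t=\sqrt{2n\ln n}$. Give each unordered pair of predictors $2n$ independent, uniformly random words in $\{0,1\}^n$. There are fewer than $n^3$ words in total. For a set $\mathbf T$ of at least $n/2+t$ predictors, call a word *safe* if it differs from each word of every other pair in more positions inside $\mathbf T$ than outside.

Compare a random word with a fixed one. The number of differences inside $\mathbf T$ plus the number of agreements outside is binomial with parameters $n$ and $1/2$. The required inequality fails exactly when this sum is at most $n-|\mathbf T|$, which is at most $n/2-t$. By Hoeffding's inequality, this has probability at most $\exp(-2t^2/n)=n^{-4}$.

Given the words of all other pairs, the words of one pair are therefore unsafe independently, each with probability at most $1/n$. Since $2^n\binom n2n^{-2n}<1$, we can fix the words so that every pair has a safe word for every $\mathbf T$.

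To define $d(\mathbf x)$, choose a word nearest to $\mathbf x$ in Hamming distance. If it belongs to the pair $\{Y,W\}$, set $d(\mathbf x)=y\oplus w$. An $\mathbf x$ that agrees on $\mathbf T$ with a word that is safe for $\mathbf T$ is strictly closer to that word than to any word of another pair.

Now let $\mathbf S$ consist of the first $m$ predictors in a topological order, with $Y$ the last of them. Suppose that $W\in\mathbf S\setminus\{Y\}$ is not a parent of $Y$. Put $\mathbf T=\mathbf S\setminus\{Y,W\}$, and fix $\mathbf x_{\mathbf T}$ to agree with a word of $\{Y,W\}$ that is safe for $\mathbf T$. Then $d(\mathbf x)=y\oplus w$ on all extensions. Summing the assumed inequalities, in their joint form, over the predictors outside $\mathbf S$ shows that

$$\log\frac{P(1,\mathbf x_{\mathbf T},y,w)}{P(0,\mathbf x_{\mathbf T},y,w)}$$

is positive when $y\ne w$ and negative when $y=w$. However, $P(c,\mathbf x_{\mathbf S})=P(c,\mathbf x_{\mathbf T},w)\,P(y\mid\mathbf{pa}(y))$, so this quantity has the form $f(w)+g(y)$. Its two values with $y\ne w$ then have the same sum as its two values with $y=w$, a contradiction. Thus all predecessors of $Y$ are its parents. Since $Y$ has a parent, it is also a child of $C$.

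Finally, take any posterior whose unique mode is $d(\mathbf x)$. An MC-DAG that covers it admits a $P$ as in the statement, and so has at least

$$\sum_{n/2+t+2\le m\le n}m=\tfrac38n^2-O\big(n^{3/2}\sqrt{\log n}\big)$$

arcs. Proposition 13, with $\mu=n/2$, covers every posterior with at most $\frac38n^2+O(n^{3/2})$ arcs. ■

## 6. Conclusion

With free parameters and limits allowed, and over all finite domains, the MC-DAG space can be reduced in the sense of Definition 9 exactly when there are at least as many predictors as classes. We found the smallest such space for two classes. For any number of classes, we characterized the sets of MC-DAGs that cover all posteriors and obtained the exact worst-case numbers of arcs and of children of the class.

Two gaps remain. For $3\le r\le n$, Propositions 10 and 11 do not decide the classes in which $\mathbf{Nbr}(C)$ has a component with at least $r$ nodes but no clique of size $r$. For fixed $q$ and $r$ with $s=\min(q,r)\ge3$, we know the number of children up to $O(\sqrt n)$, but not whether the upper bound of $(1-s^{-2}+o(1))n^2/2$ arcs is tight.

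Our reductions change the modelled distribution of the predictors, so they need not hold for maximum likelihood parameters. A greedy search might also need redundant classes as intermediate states. Whether it can avoid them is a question for future work.
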